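# Toward the Fundamental Limits of Iterated Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner outputs a policy, and that policy can serve as the expert for another learner. We study how much value survives $k$ such generations in a tabular episodic Markov Decision Process (MDP) with state space $\mathcal S$ and horizon $H$. Each learner sees only $N$ trajectories of its predecessor and knows neither the rewards nor the transitions. We first show that copying empirical action frequencies has worst-case expected suboptimality of order $\min\{H,|\mathcal S|H^2\log(ek)/N\}$, even for stochastic experts. No rule that treats each state separately does better. We then show that this is not the minimax rate. Learners that make occasional deliberate mistakes, which act as an error-correcting code, are suboptimal by $\lesssim(|\mathcal S|H^2+H\log(2|\mathcal S|)\log(2k))/N$ in every generation, for any number of actions. Thus $\exp(|\mathcal S|H/\log(2|\mathcal S|))$ generations have the same minimax rate as one. A lower bound for arbitrary learners with two actions shows that the second term is necessary, up to logarithms of $|\mathcal S|$ and $H$.

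## 1 Introduction

In imitation learning (IL), a learner tries to match the value of an expert from demonstrations alone. Rajaraman et al. (2020) showed that the minimax expected suboptimality in a tabular MDP is $|\mathcal S|H^2/N$, up to a factor $\log N$ for stochastic experts. Their learner, Mimic-Emp, plays the empirical action distribution wherever one is available.

Their guarantee has two unusual features. It holds for every Markov expert, so it also holds when the expert is itself an output of Mimic-Emp. It also controls a bias: the learned policy may be far from the expert's, yet have nearly the right value on average. The theorem can therefore be applied to its own output, and it bounds the loss after $k$ rounds of copying by $k|\mathcal S|H^2\log(N)/N$.

This suggests a second kind of error compounding, across generations of learners, in addition to the familiar one across time steps. It is relevant whenever agents are trained on the logs of earlier agents. We ask:

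> **How much of an expert's value survives $k$ generations of imitation?**

### 1.1 Main results

Our first result is that the cost of repeated copying is only logarithmic in $k$.

**Theorem 1.1 (informal; see Theorems 4.1 and 6.1).** *The $k$-th generation of Mimic-Emp has expected suboptimality at most $|\mathcal S|H^2(\log k+1/e)/N$ for every Markov expert. Until it reaches $H$, this rate cannot be improved by local learners, whose policy at a state uses only the actions recorded there.*

This does not follow from stability of the policy, which can drift a constant distance in $N$ generations. The proof shows that drift costs nothing on average, and charges each state only for the first dataset that misses it.

The factor $\log k$ may look unavoidable. A state of probability $\log(k)/(2N)$ is likely to be absent from one of the $k$ datasets, and a local learner then loses the expert's action there for good. However, that action can be stored in the learner's behavior at other states.

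**Theorem 1.2 (informal; see Theorem 5.1).** *There is a chain of learners, Mimic-Code, whose outputs are Markov policies and in which every generation has expected suboptimality $\lesssim(|\mathcal S|H^2+H\log(2|\mathcal S|)\log(2k))/N$.*

The cost of iteration is now additive, and it is of lower order for exponentially many generations. The learners have no side channel, so everything they pass on is paid for in reward. Our last result shows that this price eventually dominates.

**Theorem 1.3 (informal; see Theorem 6.2).** *With two actions and $N\ge\log k$, every chain of learners has, on some instance, a generation with expected suboptimality $\gtrsim H\log k/(N\log(2H))$.*

| Learners | Upper bound | Lower bound |
|---|---|---|
| Mimic-Emp, composing the 2020 bound | $k\lvert\mathcal S\rvert H^2\log(N)/N$ | none |
| Local | $\lvert\mathcal S\rvert H^2\log(ek)/N$ | $\lvert\mathcal S\rvert H^2\log(ek)/N$ |
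| Arbitrary | $\frac{\lvert\mathcal S\rvert H^2}{N}+\frac{H\log(2\lvert\mathcal S\rvert)\log(2k)}{N}$ | $\frac{\lvert\mathcal S\rvert H^2}{N}+\frac{H\log k}{N\log(2H)}$ (two actions) |

*Table 1: Expected suboptimality over $k$ generations, up to universal constants, for $N$ large enough that the bounds do not saturate.*

## 2 Related Work

Error compounding within an episode was analyzed by Ross and Bagnell (2010). Minimax rates for one round of IL were developed by Rajaraman et al. (2020, 2021) and, for general policy classes, by Foster et al. (2024). These works consider a single learner.

Chains of learners are studied under the names iterated learning (Griffiths and Kalish, 2007) and model collapse (Shumailov et al., 2024). The closest result we know is that of Chazelle and Wang (2016), who show that logarithmically growing sample sizes sustain a hypothesis from a finite class along a Bayesian chain. Their bounds depend either on the separation between hypotheses or polynomially on the numbers of hypotheses and outcomes. Those numbers are exponential in $H$ here, even for deterministic experts. Suresh et al. (2025) quantify how quickly recursive maximum likelihood forgets symbols. Kanabar and Gastpar (2025) and Amin et al. (2026) study learners that see a mixture of real and synthetic data. In our setting only the first learner sees the expert.

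We borrow several tools. Lemma A.1 is the unbiasedness property behind the coupling of Rajaraman et al. (2020). Lemma A.2 uses the fact that conditioning on success improves a policy (Dayan and Hinton, 1997; Russo, 2026). Selecting a random codeword that matches prescribed coordinates comes from coding for defective memories (Kuznetsov and Tsybakov, 1974). Our calibration step uses the statistically equivalent blocks of Tukey (1947). Splitting off a low-capacity component of a channel, as in Theorem 6.2, is a technique from line networks (Niesen et al., 2007).

## 3 Preliminaries

An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, initial distribution $\rho$, time-dependent transitions $P$, and time-dependent rewards in $[0,1]$. A *site* is a pair $x=(t,s)$, and $n=|\mathcal S|H$ is the number of sites. A policy $\pi$ assigns an action distribution $\pi(\cdot|x)$ to each site. We write $\Pr_\pi$ for its trajectory law and $J(\pi)$ for its expected total reward. In set notation, a trajectory stands for the set of sites it visits. An *instance* is an MDP together with an expert policy $\pi^*$.

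A *chain* consists of $k$ learners. Set $\pi^0=\pi^*$. Learner $j$ receives a dataset $D_j$ of $N$ independent trajectories of $\pi^{j-1}$ and outputs a policy $\pi^j$. It knows $\mathcal S,\mathcal A,H,N,k,j$ and a random seed $\xi$, which is common to all learners and independent of the instance. The minimax expected suboptimality is
$$R_k=\inf_{\text{chains}}\ \sup_{\text{instances}}\ \max_{1\le j\le k}\ \big(J(\pi^*)-\mathbb E[J(\pi^j)]\big).$$
The maximum over $j$ requires every generation to perform the task. A chain is *local* if $\pi^j(\cdot|x)$ is a function of $j$, $x$, $\xi$ and the list of actions recorded at $x$ in $D_j$.

Logarithms are natural, and $\lesssim$ hides universal constants. If $Y$ is a sum of independent $[0,1]$-valued variables, then Markov's inequality applied to $e^{Y}$ and $e^{-Y}$ gives, for $u\ge0$,
$$\Pr(Y\ge2\mathbb EY+u)\le e^{-u},\qquad \Pr(Y\le\tfrac12\mathbb EY-u)\le e^{-u}.\tag{1}$$

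## 4 Iterating Mimic-Emp

At each site visited in its dataset, Mimic-Emp plays the empirical action distribution. We allow it to behave arbitrarily at the other sites.

**Theorem 4.1.** *Suppose learner $j$ runs Mimic-Emp on $N_j$ trajectories. For every instance and every $u\ge0$,*
$$\mathsf{TV}\big(\mathbb E[\Pr\nolimits_{\pi^k}],\Pr\nolimits_{\pi^*}\big)\le|\mathcal S|H\Big(u+\sum_{j=1}^k\frac{e^{-uN_j}}{eN_j}\Big).$$
*In particular, if every $N_j=N$, the choice $u=\log(k)/N$ gives*
$$\big|J(\pi^*)-\mathbb E[J(\pi^k)]\big|\le\frac{|\mathcal S|H^2(\log k+1/e)}{N}.$$

*Proof sketch.* Call a site forgotten once some dataset has missed it. On trajectories that avoid forgotten sites, the trajectory law is a supermartingale, so it suffices to bound the mass lost when a site is forgotten. The difficulty is that the learner's policy is correlated with this event. We show that the correlation is favorable: demonstrations conditioned to miss a site teach the learner, on average, to avoid it. The full proof is in Appendix A.1.

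**Remark 4.1.** The value can survive while the policy collapses. With $N_j=\lceil N\log(ej)\rceil$ and $u=2/N$, the loss is at most $3|\mathcal S|H^2/N$ in every generation. Yet with one site and two actions, the probability $p_k$ of the first action satisfies
$$\mathbb E[p_k(1-p_k)]=p_0(1-p_0)\prod_{j\le k}(1-1/N_j)\to0.$$

**Remark 4.2.** A good one-generation rate does not imply Theorem 4.1. In the same example with a deterministic expert, add-one smoothing errs with probability $1/(N+2)$ after one generation. After $k$ generations it errs with probability $\frac12-\frac12\big(\frac N{N+2}\big)^k\asymp\min\{1,k/N\}$.

## 5 Imitation with error correction

Mimic-Code settles on a set $W$ of sites worth remembering, and selects a codeword from a shared list that prescribes the right actions on $W$. The codeword also prescribes alternative actions at a small fraction of the sites. Playing these occasionally identifies the codeword, even when some sites are missing from the data.

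**Theorem 5.1.** *For every instance and every $j\le k$, Mimic-Code satisfies*
$$J(\pi^*)-\mathbb E[J(\pi^j)]\lesssim\min\Big\{H,\ \frac{|\mathcal S|H^2+H\log(2|\mathcal S|)\log(2k)}{N}\Big\}.$$

To define the algorithm, fix an action $a_0$ and set
$$\gamma=e^{-25}/4,\qquad\delta=\gamma/60,\qquad L=2\log(2k),\qquad\Lambda=n+L\log(2|\mathcal S|).$$
Each learner splits its data into four equal batches. This affects only constants, so we write $N$ for the batch size. We assume $N\ge C_0\Lambda$ for a large universal $C_0$, since the theorem is otherwise trivial.

**The codebook.** The seed contains an infinite i.i.d. list of codewords $c=(m_c,t_c,f_c,g_c)$, drawn as follows.

- The integer $m_c$ equals $i\ge1$ with probability $1/(i(i+1))$, and $t_c$ is independent and uniform on $\{1,\dots,H\}$.
- Independently at each site, $f_c(x)$ is uniform on $\mathcal A$. With probability $1-\gamma$ we set $g_c(x)=f_c(x)$. Otherwise $g_c(x)$ is uniform on the remaining actions.

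The codeword *covers* a pair $(x,a)$ if $a\in\{f_c(x),g_c(x)\}$. Let $G_c=\{x:g_c(x)\ne f_c(x)\}$. Let $Z_c^-$ and $Z_c^+$ be the sites of $G_c$ at times $\le t_c$ and $\ge t_c$, respectively. Given rates $\beta_x\in[0,1]$, the policy $\pi_{c,\beta}$ plays $g_c(x)$ with probability $\beta_x$ and $f_c(x)$ otherwise. We call the former a *signal*.

For a set $W$ of $m$ sites, a codeword $c$ is *sound* if both of the following hold.

1. $|Z_c^-\cap W|\ge\gamma m/4$, $|Z_c^+\cap W|\ge\gamma m/4$ and $|G_c\cap W|\le2\gamma m$.
2. Let $V\subseteq W$ and $Y\subseteq(G_c\cap W)\setminus V$ be any sets with $|V|<\delta m$ and $|Y|\ge\gamma m/5$. No earlier codeword covers all of the pairs $(x,f_c(x))$ for $x\in W\setminus V$ and $(x,g_c(x))$ for $x\in Y$.

> **Algorithm 1: Mimic-Code**
>
> **Learner 1.** Run Mimic-Emp. Draw one action from the result independently at each site, and output this deterministic policy $f$.
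>
> **Learner 2.**
> 1. Let $W$ be the set of sites visited in batch 1. Let $N_W(V)$ count the trajectories of batch 1 that lie in $W$ and meet $V$.
> 2. While some nonempty $V\subseteq W$ has $|V|\ge\delta|W|$ and $N_W(V)\le\frac{500}{\delta}(\sqrt{n|W|}+L)$, delete $V$ from $W$.
> 3. Let $m=|W|$, and let $t^*$ be a median of the times of the sites in $W$. Let $c$ be the first codeword with $m_c=m$, $t_c=t^*$ and $f_c=f$ on $W$.
> 4. If $c$ is sound, propose $\pi_{c,\beta}$ with $\beta=\mathrm{Calibrate}(c,Z_c^-)$. Otherwise propose $f$ on $W$ and $a_0$ elsewhere.
>
> **Learner $j\ge3$.**
> 1. If no site shows two different actions in batch 1, propose the observed action at visited sites and $a_0$ elsewhere.
> 2. Otherwise let $c$ be the first codeword covering every pair in batch 1. Propose $\pi_{c,\beta}$, with $\beta=\mathrm{Calibrate}(c,Z_c^-)$ for even $j$ and $\beta=\mathrm{Calibrate}(c,Z_c^+)$ for odd $j$.
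>
> **Test, for $j\ge2$.** Output the proposal $\pi$ if
> $$\sum_{\tau\in\text{batch 3}}\Big(1-\prod_{(x,a)\in\tau}\pi(a|x)\Big)<2C_1\Lambda+L.$$
> Otherwise reject it and output Mimic-Emp of batch 4.

The universal constant $C_1$ is fixed in Appendix A.2. If a step is undefined, the proposal is arbitrary.

> **Algorithm 2: Calibrate$(c,Z)$**
> 1. Set $\lambda=\lceil10(m_c+L)/(\delta m_c)\rceil$ and $\beta=0$. Draw $M\sim\mathrm{Poisson}(N/2)$, and return $\beta$ if $M>N$.
> 2. Take the first $M$ trajectories of batch 2. Cut each one just after the first site, if any, where its action differs from $f_c$.
> 3. Give every remaining visit to a site an independent uniform mark in $[0,1]$.
> 4. Process the sites $x\in Z$ in order of time. Among trajectories that contain $x$ and have not been removed, let $\beta_x$ be the $\lambda$-th smallest mark at $x$. If there are fewer than $\lambda$ such trajectories, set $\beta_x=1$ and call $x$ *starved*. Remove those whose mark at $x$ is at most $\beta_x$.
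> 5. Return $\beta$.

*Proof sketch of Theorem 5.1.* Pruning discards trajectories of total probability $O(\Lambda/N)$. Afterwards every $\delta$-fraction of $W$ is visited so often that no dataset is likely to miss it. Calibration places probability about $\lambda/N$ on most signals in $W$, which makes them visible at a total cost of $O(H(m+L)/N)$. Soundness then forces every learner to recover the same codeword. The test limits the damage from rare failures. The full proof is in Appendix A.2.

**Remark 5.1.** The alternation between $Z^-$ and $Z^+$ handles covariate shift. A signal diverts a trajectory, so the next learner undercounts later sites and may signal too often there. This error could accumulate over generations. Late signals cannot affect arrivals at early sites, so every second generation calibrates from undistorted data.

**Remark 5.2.** Theorem 5.1 is a statistical result. The constants are very large, and searching the codebook takes exponential time.

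## 6 Lower bounds

We first show that Mimic-Emp is optimal among local chains.

**Theorem 6.1.** *Let $|\mathcal S|\ge3$. For every local chain there is an instance with a deterministic expert on which*
$$J(\pi^*)-\mathbb E[J(\pi^k)]\gtrsim\min\{H,\ |\mathcal S|H^2\log(ek)/N\}.$$

The instance is the no-interaction construction of Rajaraman et al. (2020), with its rare states made about $\log k$ times more likely.

**Theorem 6.2.** *For $|\mathcal S|\ge3$ and $|\mathcal A|=2$,*
$$R_k\gtrsim\min\Big\{H,\frac{|\mathcal S|H^2}{N}\Big\}+\frac{H}{\log(2H)}\min\Big\{1,\frac{\log k}{N}\Big\}.$$

Here a rare absorbing state hides $H$ bits, and deviating from the expert at the common state forfeits the rest of the episode. A good policy can afford frequent deviations only near the end. Some dataset then contains neither the rare state nor an early deviation, and what remains cannot carry $H$ bits.

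Rajaraman et al. (2020, Theorem 6.1) proved that $R_1\gtrsim\min\{H,|\mathcal S|H^2/N\}$ for $|\mathcal S|\ge3$ and $|\mathcal A|\ge2$. Since $R_k\ge R_1$, Theorem 5.1 determines the minimax rate over an exponentially long range.

**Corollary 6.3.** *For $|\mathcal S|\ge3$, every $|\mathcal A|\ge2$, every $N$ and every $k\le\exp(|\mathcal S|H/\log(2|\mathcal S|))$,*
$$R_k\asymp\min\{H,\ |\mathcal S|H^2/N\}.$$

**Remark 6.1.** With two actions and $N\ge\log k$, Theorem 6.2 gives $R_k\gg R_1$ once $\log k\gg|\mathcal S|H\log(2H)$. The exponent in Corollary 6.3 is therefore optimal up to a factor $O(\log(2|\mathcal S|)\log(2H))$.

## 7 Conclusion

Errors compound far more slowly across generations than across time steps. Copying frequencies costs a factor $\log k$, and cooperating learners pay only a constant factor for exponentially many generations. It remains open to close the logarithmic gap in the second term, to determine that term for large action spaces, and to attain Theorem 5.1 efficiently or without a shared seed.

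## Appendix A: Proofs of the theorems

The lemmas stated here are proved in Appendix B.

### A.1 Analysis of iterated Mimic-Emp

Let $D$ consist of $N$ trajectories of a policy $\pi$. Let $\tilde\pi$ play the empirical action distribution at visited sites and $\pi$ elsewhere.

**Lemma A.1.** *For any sites $x_1,\dots,x_t$ at times $1,\dots,t$ and any actions $a_1,\dots,a_t$,*
$$\mathbb E\prod_i\tilde\pi(a_i|x_i)=\prod_i\pi(a_i|x_i),$$
*whichever initial distribution and transitions generated $D$. In particular, $\mathbb E[\Pr_{\tilde\pi}]=\Pr_\pi$.*

**Lemma A.2.** *Let $p(x)$ be the probability that $\pi$ visits $x$. Let $q(x)$ be the probability that $\tilde\pi$ reaches $x$ with all of its earlier sites among those visited in $D$. Then*
$$\mathbb E\big[q(x)\mathbf 1(D\text{ misses }x)\big]\le p(x)(1-p(x))^N.$$

For a chain, let $p_j(x)$ be the probability that $\pi^j$ visits $x$. Let $T_x$ be the first $j$ for which $D_j$ misses $x$.

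**Lemma A.3.** *For any chain with sample sizes $N_j$ and any $u\ge0$,*
$$\mathbb E\big[p_{T_x-1}(x)\mathbf 1(T_x\le k)\big]\le u+\sum_{j\le k}\frac{e^{-uN_j}}{eN_j}.$$

*Proof of Theorem 4.1.* Let $F_j=\{x:T_x\le j\}$, and define
$$\nu_j(\tau)=\Pr\nolimits_{\pi^j}(\tau)\,\mathbf 1(\tau\cap F_j=\emptyset).$$
Define $\tilde\pi^j$ and $q_j$ from $D_j$ and $\pi^{j-1}$. The policies $\pi^j$ and $\tilde\pi^j$ agree outside $F_j$, so
$$\nu_j(\tau)=\Pr\nolimits_{\tilde\pi^j}(\tau)\mathbf 1(\tau\cap F_j=\emptyset)\le\Pr\nolimits_{\tilde\pi^j}(\tau)\mathbf 1(\tau\cap F_{j-1}=\emptyset).\tag{2}$$
By Lemma A.1, the right side has mean $\nu_{j-1}(\tau)$ given the earlier generations. Hence $\mathbb E\nu_k\le\nu_0=\Pr_{\pi^*}$. Also $\mathbb E\nu_k\le\mathbb E\Pr_{\pi^k}$. Writing $|\nu|$ for total mass, the total variation distance in the theorem is therefore at most $1-\mathbb E|\nu_k|$.

Consider a trajectory on which (2) is strict. It has a first site missed by $D_j$, and that site lies outside $F_{j-1}$. So the total gap in (2) is at most $\sum_{x\notin F_{j-1}}q_j(x)\mathbf 1(D_j\text{ misses }x)$. Lemma A.2 gives
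$$\mathbb E|\nu_{j-1}|-\mathbb E|\nu_j|\le\mathbb E\sum_{x\notin F_{j-1}}p_{j-1}(x)(1-p_{j-1}(x))^{N_j}=\sum_x\mathbb E\big[p_{j-1}(x)\mathbf 1(T_x=j)\big].$$
Sum over $j$ and apply Lemma A.3 at each of the $n$ sites. The value bound follows because total rewards lie in $[0,H]$. ∎

### A.2 Analysis of Mimic-Code

A trajectory visits each site at most once, so drawing one action per site in advance preserves expected value. Theorem 4.1 thus gives $J(\pi^*)-\mathbb E[J(f)]\le Hn/N$. We condition on $f$ from now on.

Let $W,m,c$ be the choices of learner 2, and drop the subscript from $Z_c^\pm$. Put $B=m+L$, so that
$$10B/\delta\le\lambda m\le11B/\delta.\tag{3}$$
For $V\subseteq W$, let $\mu_W(V)=\Pr_f(\tau\subseteq W,\ \tau\cap V\ne\emptyset)$.

**Lemma A.4 (pruning).** *We always have $m\ge H$. With probability at least $1-2e^{-L}$,*
$$\Pr\nolimits_f(\tau\not\subseteq W)\lesssim\frac\Lambda N,\qquad\mu_W(V)\ge\frac{200B}{\delta N}\quad\text{for all }V\subseteq W\text{ with }|V|\ge\delta m.\tag{4}$$

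**Lemma A.5 (soundness).** *Given $W$, the probability that $c$ is not sound is $\lesssim1/m$.*

Let $\omega$ be the path of sites visited by $f_c$. Since $f_c=f$ on $W$, paths contained in $W$ have the same probability under both policies. Attach independent uniform marks $U_x$ to the sites. We realize $\pi_{c,\beta}$ by following $\omega$ up to its first site with $U_x\le\beta_x$, where the first signal occurs. Define
$$\kappa(\beta)=\Pr(\omega\subseteq W\text{ and a signal occurs}),\qquad\sigma_\beta(V)=\Pr(\text{the first signal occurs in }V).$$
We call $\beta$ *calibrated on* $Z^-$ (respectively $Z^+$) if it vanishes outside that set $Z$ and satisfies two conditions:

- **(a)** $\kappa(\beta)\le8\lambda m/N$ (respectively $16\lambda m/N$).
- **(b)** There is a set $E$ with $|E|<\delta m$ such that $\sigma_\beta(V)\ge10B/N$ for every $V\subseteq(Z\cap W)\setminus E$ with $|V|\ge\delta m$.

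**Lemma A.6 (calibration).** *Assume (4). In each of the following cases, $\mathrm{Calibrate}(c,Z)$ is calibrated on $Z$ with probability at least $1-3e^{-L}$.*

1. *$Z=Z^-$, and the data come from $f$ or from $\pi_{c,\beta'}$ with $\beta'$ vanishing outside $Z^+$.*
2. *$Z=Z^+$, and the data come from $\pi_{c,\beta'}$ with $\beta'$ calibrated on $Z^-$.*

**Lemma A.7 (decoding).** *Assume (4), that $c$ is sound, and that $\beta$ is calibrated. With probability at least $1-2e^{-L}$, a batch from $\pi_{c,\beta}$ shows two different actions at some site, and $c$ is the first codeword covering the batch.*

*Proof of Theorem 5.1.* For two policies, let
$$\Delta(\pi,\pi')=1-\mathbb E_{\tau\sim\pi'}\prod_{(x,a)\in\tau}\pi(a|x).$$
This is the probability that they ever disagree when run with shared transitions and independent action draws. Hence $|J(\pi)-J(\pi')|\le H\Delta(\pi,\pi')$. The test statistic of learner $j$ has mean $N\Delta_j$, where $\Delta_j$ is the value of $\Delta$ between its proposal and $\pi^{j-1}$.

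*Step 1: failures are rare.* Suppose that (4) holds and that no earlier proposal was rejected.

If $c$ is sound, apply Lemmas A.6 and A.7 in turn. As long as their conclusions hold, each proposal is $\pi_{c,\beta}$ with $\beta$ calibrated. The preceding policy is $\pi_{c,\beta'}$ with $\beta'$ calibrated, or $f$, for which we set $\beta'=0$. By (3) and (4),
$$\Delta_j\le\Pr(\omega\not\subseteq W)+\kappa(\beta)+\kappa(\beta')\lesssim\Lambda/N.$$

If $c$ is not sound, every proposal is deterministic, and $\Delta_2\le\Pr_f(\tau\not\subseteq W)$. For $j\ge3$, $\Delta_j$ is at most the probability that $\pi^{j-1}$ meets the set of sites missed by batch 1. By a union bound over $2^n$ sets, this is at most $(n+L)/N$ except with probability $e^{-L}$.

Choose $C_1$ so that $\Delta_j\le C_1\Lambda/N$ in all these cases. By (1), the proposal is then rejected with probability at most $e^{-L}$. Let $T\ge2$ be the first generation at which one of the preceding high-probability events fails, counting (4), or the proposal is rejected. Then
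$$\Pr(T\le k)\le6ke^{-L}\le2/k.$$
We decompose
$$J(f)-J(\pi^j)=\big[J(f)-J(\pi^{\min\{j,T-1\}})\big]+\sum_{i=2}^j\mathbf 1(T\le i)\big[J(\pi^{i-1})-J(\pi^i)\big].\tag{5}$$

*Step 2: loss before a failure.* If $c$ is sound, the first bracket is zero or at most $H(\Pr(\omega\not\subseteq W)+\kappa(\beta))\lesssim H\Lambda/N$.

If $c$ is not sound, the step from $f$ to $\pi^2$ costs $O(H\Lambda/N)$. The policies $\pi^2,\dots,\pi^{T-1}$ all play $a_0$ outside $W$. A site $x\in W$ can change only at the first generation $i\ge3$ whose batch 1 misses it, at a cost of at most $Hp_{i-1}(x)$. Apply Lemma A.3 to these batches, conditionally on the codebook and the first two generations. The total expected cost is at most $Hm(\log k+1)/N$. Multiplied by the probability in Lemma A.5, this is $O(HL/N)$.

*Step 3: loss after a failure.* Given everything before batch 4, a rejection costs at most $Hn/N$ in expectation, by Theorem 4.1. Let $\eta=2C_1\Lambda+L$. Given everything before batch 3, (1) bounds the expected cost from accepting the proposal by
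$$H\Delta_i\min\{1,e^{\eta-N\Delta_i/2}\}\lesssim H\Lambda/N.$$
The event $\{T\le i\}$ is the disjoint union of an event determined before batch 3 and a rejection event determined before batch 4. So the $i$-th summand in (5) has expectation $\lesssim\Pr(T\le k)H\Lambda/N$. By Step 1, the sum has expectation $\lesssim H\Lambda/N$.

Adding these contributions gives $J(\pi^*)-\mathbb E[J(\pi^j)]\lesssim H\Lambda/N$, as claimed. ∎

### A.3 Lower bound for local chains

*Proof of Theorem 6.1.* Let $\zeta=\min\{1/|\mathcal S|,\log(ek)/(2N)\}$. The distribution $\rho$ gives mass $\zeta$ to each of $|\mathcal S|-2$ rare states, mass $0$ to a state $b$, and the remaining mass to the last state. Draw the expert's actions independently and uniformly. Outside $b$, the expert's action earns $1$ and redraws the state from $\rho$. Any other action earns $0$ and leads to $b$, which is absorbing and pays nothing. Thus $J(\pi^*)=H$ and
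$$J(\pi^k)=\sum_{t=1}^H\phi_1\cdots\phi_t,\qquad\phi_t=\sum_s\rho(s)\,\pi^k\big(\pi^*(t,s)\,\big|\,t,s\big).$$

Let $\mathcal G_t$ be generated by the seed, the expert's actions through time $t$, and all $k$ datasets through time $t$. By locality, the whole chain can be generated one time step at a time, and $\phi_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, the time-$t$ states of the $kN$ trajectories are independent of each other and of the expert's time-$t$ actions. Each is either $b$ or a draw from $\rho$.

Each dataset therefore misses a given rare site $x$ at time $t$ with probability at least $(1-\zeta)^N\ge e^{-2\zeta N}\ge1/(ek)$. Some dataset misses it with probability at least $1-e^{-1/e}>0.3$. On that event, locality makes $\pi^k(\cdot|x)$ independent of $\pi^*(x)$, so it errs with probability at least $1/2$.

Hence $\mathbb E[\phi_t|\mathcal G_{t-1}]\le1-\varepsilon$, where $\varepsilon=0.15(|\mathcal S|-2)\zeta$. The suboptimality, averaged over experts, is at least
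$$\sum_{t=1}^H\big(1-(1-\varepsilon)^t\big)\gtrsim\min\{H,\varepsilon H^2\}\gtrsim\min\{H,|\mathcal S|H^2\log(ek)/N\}.\qquad∎$$

### A.4 Lower bound for arbitrary chains

*Proof of Theorem 6.2.* The first term follows from $R_k\ge R_1$. It dominates the second up to a constant when $k<25$, so assume $k\ge25$. Set
$$q=\min\Big\{\frac1{10},\frac{\log k}{20N}\Big\},\qquad d=\Big\lfloor\frac H{96\log(2H)}\Big\rfloor.$$
We show that $R_k\ge q(d+1)/500$.

The actions are $0$ and $1$, and only three states $w,v,b$ are reachable. The episode starts at $w$ with probability $q$, and otherwise at $v$.

- The state $w$ is absorbing and pays $\mathbf 1(a=\theta_t)$ at time $t$, where $\theta$ is uniform on $\{0,1\}^H$.
- At $v$, action $0$ pays $1$ and stays at $v$. Action $1$ pays $0$ and leads to $b$.
- The state $b$ is absorbing and pays nothing.

The expert is optimal and has value $H$. The transitions do not depend on $\theta$.

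Let $y_t$ be the probability that a policy plays action $1$ at $(t,v)$. Call the policy *cheap* if $\sum_t(H-t+1)y_t\le q(d+1)$. A policy that is not cheap has suboptimality greater than $q(d+1)$.

**Lemma A.8.** *There is a family $\mathcal Q$ of at most $e^{H/16}$ trajectory laws, not depending on $\theta$, such that every cheap $\pi$ satisfies $\Pr_\pi\ge(1-5q)Q_\pi$ for some $Q_\pi\in\mathcal Q$.*

Suppose that some chain has expected suboptimality at most $q(d+1)/500$ for every $\theta$ and every generation. Suboptimality is nonnegative here, so each $\pi^j$ is cheap with probability at least $1-1/500$.

We have $(1-5q)^N\ge e^{-10qN}\ge k^{-1/2}\ge5/k$. For cheap $\pi$, the law of the dataset is therefore a mixture giving weight $5/k$ to $Q_\pi^{\otimes N}$. Toss independent coins with heads probability $5/k$, one per generation, and let $T$ be the first head. Generate the chain as follows.

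- For $j\le T$ with $\pi^{j-1}$ cheap, draw $D_j$ from $Q_{\pi^{j-1}}^{\otimes N}$ on heads, and from the other mixture component on tails.
- In all other cases, draw $D_j$ in the ordinary way.

This gives the correct law. Let $\xi'$ be the fresh randomness used to draw $D_T,D_{T+1},\dots$.

We have $\Pr(T>k)\le e^{-5}$. Coin $j$ is independent of $\pi^{j-1}$, so
$$\Pr(T\le k,\ \pi^{T-1}\text{ is not cheap})\le k\cdot\frac5k\cdot\frac1{500}=0.01.$$
Outside these two events, $\pi^k=\Psi(Q,T,\xi,\xi')$ for some $Q\in\mathcal Q$, where the map $\Psi$ does not depend on $\theta$. Moreover, $\theta$ is independent of $(T,\xi,\xi')$.

For a fixed policy, Hoeffding's inequality shows that $\sum_t\pi(\theta_t|t,w)\ge3H/4$ has probability at most $e^{-H/8}$ over $\theta$. The probability that this holds for any of the policies $\Psi(Q,T,\xi,\xi')$ is thus at most $e^{-H/16}<0.94$.

So with probability at least $1-0.94-0.01-e^{-5}>0.04$, the policy $\pi^k$ loses at least $qH/4$. Its average suboptimality is at least $qH/100>q(d+1)/500$, a contradiction. ∎

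## Appendix B: Proofs of the lemmas

### B.1 Lemmas for Theorem 4.1

*Proof of Lemma A.1.* Condition on all trajectories up to their states at time $t$. This determines the first $t-1$ factors and which trajectories visit $x_t$. Their actions at $x_t$ are independent draws from $\pi(\cdot|x_t)$. The last factor therefore has conditional mean $\pi(a_t|x_t)$, whether or not $x_t$ is visited. Induct on $t$. ∎

*Proof of Lemma A.2.* We may assume $p(x)<1$. Let $t$ be the time of $x$. For a site $y$ at an earlier time, let $h(y)$ and $h(y,a)$ be the probabilities that $\pi$ avoids $x$ starting from $y$ and from $(y,a)$. At time $t$, let $h(y)=\mathbf 1(y\ne x)$.

Given that $D$ misses $x$, its trajectories are i.i.d. Their law has initial distribution proportional to $\rho h$ and, before time $t$, the policy and transitions
$$\pi'(a|y)=\frac{\pi(a|y)h(y,a)}{h(y)},\qquad P'(y'|y,a)=\frac{P(y'|y,a)h(y')}{h(y,a)}.$$
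This follows by telescoping the product along a trajectory. At later times, and wherever a denominator vanishes, keep $\pi$ and $P$.

The quantity $q(x)$ is a sum over paths to $x$. Each term is a product of probabilities from the true $\rho$ and $P$, and of empirical action probabilities at visited sites. Lemma A.1, applied to data generated by $(\pi',P')$, gives
$$\mathbb E[q(x)\mid D\text{ misses }x]\le\Pr\nolimits_{\pi'}(\text{visit }x),$$
where the right side is computed in the true MDP.

Let $h'$ be the avoidance probability of $\pi'$ in the true MDP. It equals $h$ at time $t$. If $h'\ge h$ at the next time and $h(y)>0$, then Jensen's inequality gives
$$h'(y)\ge\sum_a\pi'(a|y)h(y,a)=\frac{\sum_a\pi(a|y)h(y,a)^2}{h(y)}\ge h(y).$$
The case $h(y)=0$ is trivial. By backward induction, $\Pr_{\pi'}(\text{visit }x)\le p(x)$. Finally, $D$ misses $x$ with probability $(1-p(x))^N$. ∎

*Proof of Lemma A.3.* Use $p\le u+(p-u)_+$. The events $\{T_x=j\}$ are disjoint, so the first term contributes at most $u$. Given the past, $\{T_x=j\}$ has probability at most $e^{-N_jp_{j-1}(x)}$. The claim follows from $\max_p(p-u)_+e^{-N_jp}\le e^{-uN_j}/(eN_j)$. ∎

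### B.2 Lemmas for Theorem 5.1

*Proof of Lemma A.4.* Initially all $N$ trajectories lie in $W$, and deleting $V$ discards $N_W(V)$ of them. Round $r=0,1,\dots$ starts with $|W|\le n(1-\delta)^r$, so it discards at most $\frac{500}\delta(n(1-\delta)^{r/2}+L)$ trajectories.

A round can discard a trajectory only if $|W|\ge H$, which forces $r\le\log|\mathcal S|/\delta$. So $O(\Lambda)$ trajectories are discarded in total. For large $C_0$ some trajectory survives, and hence $m\ge H$.

By (1) and a union bound over all $2^n$ sets, with probability at least $1-e^{-L}$,
$$\tfrac12N\Pr\nolimits_f(\tau\not\subseteq W)\le O(\Lambda)+n+L.$$
This is the first part of (4).

For each $m$, the number of pairs $V\subseteq W$ with $|W|=m$ is at most $(2en/m)^m\le e^{2\sqrt{nm}}$. By (1), all pairs of all sizes satisfy
$$N_W(V)\le2N\mu_W(V)+3\sqrt{n|W|}+L,$$
except with probability $\sum_{m=1}^ne^{-\sqrt{nm}-L}\le e^{-L}$. When pruning stops, every $V$ with $|V|\ge\delta m$ has $N_W(V)>\frac{500}\delta(\sqrt{nm}+L)$. Since $\sqrt{nm}\ge m$, the second part of (4) follows. ∎

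*Proof of Lemma A.5.* The codebook is independent of $(f,W)$. A codeword meets the three requirements of learner 2 with probability
$$p_*=\frac{|\mathcal A|^{-m}}{Hm(m+1)}\ge\frac{|\mathcal A|^{-m}}{2m^3}.$$
These requirements are independent of $G_c$. At least $m/2$ sites of $W$ lie at times $\le t^*$, and at least $m/2$ at times $\ge t^*$. By the multiplicative Chernoff bounds, condition 1 fails with probability at most $3e^{-\gamma m/16}$.

Fix $c$ satisfying condition 1. A fresh codeword covers a given action at a site with probability $(1+\gamma)/|\mathcal A|$. It covers two given distinct actions with probability $2\gamma/(|\mathcal A|(|\mathcal A|-1))\le4\gamma/|\mathcal A|^2$.

For $V,Y$ as in condition 2, we have $|V|\le|Y|$. A fresh codeword therefore covers all the specified pairs with probability at most
$$e^{\gamma m}(4\gamma)^{|Y|}|\mathcal A|^{-m+|V|-|Y|}\le e^{-4\gamma m}|\mathcal A|^{-m}.$$
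There are at most $(e/\delta)^{\delta m}\le e^{\gamma m}$ choices of $V$, and at most $2^{2\gamma m}\le e^{2\gamma m}$ choices of $Y$. So the set $\mathcal E$ of codewords that would violate condition 2 has probability at most $e^{-\gamma m}|\mathcal A|^{-m}$.

The codewords preceding $c$ are independent of the value of $c$. The expected number of them in $\mathcal E$ is at most $\Pr(\mathcal E)/p_*\le2m^3e^{-\gamma m}$. The total failure probability is at most $3e^{-\gamma m/16}+2m^3e^{-\gamma m}\lesssim1/m$. ∎

*Proof of Lemma A.6.* Continue each cut trajectory from its last site by running $f_c$. This exhibits it as a prefix $\omega^\circ$ of a path $\omega$ of $f_c$. Let $\nu$ be the joint law of $(\omega,\omega^\circ,U)$, where $U$ denotes independent marks.

The event $M>N$ has probability at most $(\sqrt e/2)^N\le e^{-L}$. At this cost we may assume an unlimited supply of trajectories. The marked prefixes then form a Poisson process with intensity $(N/2)\nu$.

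For $x\in Z$, let the block $I_x$ be the set of marked prefixes whose first site $y$ with $U_y\le\beta_y$ is $x$. Processing $x$ reveals marks at $x$ in increasing order and stops at $\beta_x$, so it reveals exactly the points in $I_x$. By the strong Markov property, the points outside the blocks processed so far remain a Poisson process with the same intensity.

Membership in earlier blocks does not involve $U_x$. The marks available at $x$ therefore form a homogeneous Poisson process on $[0,1]$, whose rate $\alpha_x$ is determined by the past, and $(N/2)\nu(I_x)=\alpha_x\beta_x$. Rescaling to unit rate, we may write
$$(N/2)\,\nu(I_x)=\min\{\Gamma_x,\alpha_x\},$$
where the $\Gamma_x$ are i.i.d. $\mathrm{Gamma}(\lambda,1)$. The minimum equals $\Gamma_x$ unless $x$ is starved.

We have $\mathbb Ee^{\Gamma_x/2}=2^\lambda$ and $\mathbb Ee^{-\Gamma_x}=2^{-\lambda}$. Using (3), this gives two bounds:

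- $\sum_{x\in Z\cap W}\Gamma_x\le4\lambda m$, except with probability $2^{\lambda m}e^{-2\lambda m}\le e^{-L}$.
- $\sum_{x\in V}\Gamma_x\ge\lambda|V|/2$ for all $V\subseteq Z\cap W$ with $|V|\ge\delta m$, except with probability $2^m(\sqrt e/2)^{10B}\le e^{-L}$.

Assume both. If $\omega\subseteq W$ and a signal occurs, the first signal lies either in $\omega^\circ$ or beyond it. Hence
$$\kappa(\beta)\le\sum_{x\in Z\cap W}\nu(I_x)+\nu\big(\omega\subseteq W,\ \omega\setminus\omega^\circ\text{ meets }Z\big).$$
The sum is at most $8\lambda m/N$. In case 1 the last term vanishes: data from $f$ are never cut when $\omega\subseteq W$, and data from $\pi_{c,\beta'}$ lose only sites later than $t^*$. In case 2 it is at most $\kappa(\beta')\le8\lambda m/N$. This proves (a).

Let $E$ be the set of starved sites in $W$. Since $\beta=1$ on $E$,
$$\mu_W(E)\le\kappa(\beta)\le176B/(\delta N).$$
By (4), $|E|<\delta m$. For $V\subseteq(Z\cap W)\setminus E$ with $|V|\ge\delta m$,
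$$\sigma_\beta(V)\ge\sum_{x\in V}\nu(I_x)=\frac2N\sum_{x\in V}\Gamma_x\ge\frac{\lambda|V|}N\ge\frac{10B}N.$$
This proves (b). ∎

*Proof of Lemma A.7.* Let $V\subseteq W$ have $|V|\ge\delta m$. A trajectory displays $(x,f_c(x))$ for some $x\in V$ with probability at least $\mu_W(V)-\kappa(\beta)\ge10B/N$. So, except with probability $2^me^{-10B}\le e^{-L}$, the set $V_0$ of sites in $W$ where $f_c(x)$ is never displayed has $|V_0|<\delta m$.

The same argument, using (b), shows that fewer than $\delta m$ sites of $(Z\cap W)\setminus E$ fail to display $g_c(x)$, except with probability $e^{-L}$.

The set $Y\subseteq Z\cap W$ of sites displaying both actions therefore satisfies
$$|Y|>\gamma m/4-3\delta m=\gamma m/5,$$
and in particular is nonempty. The codeword $c$ covers the whole batch. By condition 2 of soundness, applied to $V_0$ and $Y$, no earlier codeword does. ∎

### B.3 Lemma for Theorem 6.2

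*Proof of Lemma A.8.* A cheap policy has $\sum_{t\le H-d}y_t\le q$ and $\sum_ty_t\le qH$. A trajectory that leaves $v$ at a time $t>H-d$ has probability $y_t\prod_{t'>t}\pi(a_{t'}|t',b)$.

For $t>H-d$, round $y_t$ down to a multiple of $q/H$, and round both probabilities $\pi(a|t,b)$ down to multiples of $H^{-2}$. This defines a measure $\nu\le\Pr_\pi$ on these trajectories. The rounding loses mass at most
$$d\cdot\frac qH+qH\cdot\frac{2d}{H^2}\le3q.$$

Starting at $w$ has probability $q$, and leaving $v$ early has probability at most $q$. So the trajectory that always plays $0$ at $v$ has probability at least $1-5q-|\nu|$. Add that trajectory to $\nu$ with weight $(1-5q-|\nu|)_+$. The resulting measure lies below $\Pr_\pi$ and has mass at least $1-5q$. Let $Q_\pi$ be its normalization.

The law $Q_\pi$ is determined by $3d$ rounded numbers, each taking at most $H^2+1$ values. Hence
$$|\mathcal Q|\le(H^2+1)^{3d}\le(2H)^{6d}\le e^{H/16}.\qquad∎$$
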